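# Sharp Approximation Bounds for Superstate MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP whose filter contracts by a factor $1-\rho$ at every step can be approximated by a finite MDP on the last $l$ action–observation pairs, called the Superstate MDP. The best known bound on the resulting error has order $(1-\rho)^l/(1-\gamma)^2$. We show that the worst-case error is

$$\frac{1}{1-\gamma}\min\Big\{1,\ \frac{(1-\rho)^l}{1-\gamma^{l+1}}\Big\}$$

for all $\gamma$, $\rho$ and $l$, up to a factor that is at most logarithmic in the number of observations. The known bound can therefore be improved by a factor of order $\min\{l,1/(1-\gamma)\}$, and by no more. We also prove a matching lower bound on the loss of every window policy. Finally, we determine the best worst-case loss of any policy class of dimension $N$. It is $\Theta(N^{-\kappa-\kappa_\gamma})$, where $\kappa=\frac{\log(1/(1-\rho))}{\log(|\mathcal A||\mathcal Y|)}$ and $\kappa_\gamma=\frac{\log(1/\gamma)}{\log|\mathcal Y|}$.

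## 1 Introduction

Partially observable Markov decision processes (POMDPs) model sequential decisions made without access to the state. Their optimal policies can depend on the entire past, so a common remedy is to treat a window of recent actions and observations as the state.

Anjarlekar, Etesami and Srikant [1] analyze this remedy when the Bayes filter contracts uniformly in total variation. They bound the difference between the optimal values of the POMDP and of the Superstate MDP, with particular attention to the horizon $1/(1-\gamma)$. They deduce that $N$ superstates give error $O(N^{-\kappa})$, and they suggest that more expressive function approximators could tighten their guarantees. This raises a question: *How much of the error comes from the analysis, how much from the window, and how much is unavoidable for any policy class of the same size?*

The question is less direct than it appears, for two reasons.

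- The usual way to attain a quadratic horizon is to mispredict a visible absorbing event at every step. Such an example violates the contraction assumption of [1].
- A policy chooses its own actions and may visit very few superstates. Counting superstates does not by itself give a lower bound on the size of a good policy.

Our contributions are as follows.

- **An improved approximation guarantee:** We replace one factor $1/(1-\gamma)$ in the bound of [1] by $1/(1-\gamma^{l+1})$, under the same assumption and for the same Superstate MDP (Theorem 2).
- **An inequality for contracting filters:** If the next observation depends on the hidden state, a uniformly contracting filter must contract faster, on average, than its worst-case rate (Lemma 2). As a result, the prediction errors of $l+1$ consecutive steps add up to about the worst-case error of a single step (Lemma 3).
- **Matching lower bounds:** A POMDP with three actions and four observations attains the new bound up to an absolute constant, for all $\gamma$, $\rho$ and $l$. Randomized and time-dependent window policies do no better (Theorem 3).
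- **The limit of function approximation:** We find the optimal rate over all policy classes of a given dimension (Theorem 4). The exponent $\kappa$ of [1] is optimal when accuracy is required after every history. From the initial history, it can be increased by exactly $\kappa_\gamma$.

## 2 Related Work

**Finite-window approximations:** Kara and Yüksel [2, 3] relate the loss of window policies to filter stability. Cayci, He and Srikant [4] analyze an actor-critic method for such policies, and Subramanian and Mahajan [5] treat general approximate information states. The closest work to ours is [1]. Later work improves the sample complexity [6] and adds constraints [7], but retains an approximation term of order $(1-\rho)^l/(1-\gamma)^2$.

**Simulation lemmas:** We pass from prediction errors to value errors by the standard argument of Kearns and Singh [8]. Lobel and Parr [9] give its tight form for arbitrary pairs of MDPs, so our gain has to come from the structure of the filter. A factor $1/((1-\gamma)(1-\gamma^m))$ also appears in the analysis of periodic policies by Scherrer and Lesner [10], for a different reason.

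**Informative observations and forgetting:** Golowich, Moitra and Rohatgi [11] derive filter stability from observability. Sharan, Kakade, Liang and Valiant [12] bound the average error of window predictors by spreading an information budget over time. Lemmas 2 and 3 are related in spirit. They need no observability, do not depend on the number of hidden states, and retain the factor $(1-\rho)^l$.

**Lower bounds for limited memory:** Our first example uses the cue and corridor of Bakker's T-maze [13], which [1] discusses as a case where its assumption fails. Kutay, Eryilmaz and Shroff [14] give instance-dependent lower bounds for finite-state controllers through Fano's inequality. We study worst-case rates over the filter-stable class. Measuring an approximating class by a combinatorial dimension follows Maiorov and Ratsaby [15].

## 3 Problem Description and Prior Results

### 3.1 POMDP Structure and Notation

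- The sets of hidden states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal Y$ are finite. The transition kernel is $\mathcal P(s'\mid s,a)$, the observation kernel is $\Phi(y\mid s)$, and the initial distribution is $\pi_0$. Rewards are scaled so that $|r(s,a)|\le1$, and $\gamma\in(0,1)$.
- A history $H_t=(a_0,y_1,\dots,a_{t-1},y_t)$ is a word of $t$ action–observation pairs, and $H_0$ is empty. A policy $\mu$ maps histories to distributions over actions. Its discounted value from $H$ is $V^\mu(H)$, and $V^*(H)=\sup_\mu V^\mu(H)$.
- We write $\Sigma$ for the simplex over $\mathcal S$, $\delta_s$ for its vertices, and $Z$ for the space of vectors whose entries sum to zero. The norm is $\|v\|=\frac12\sum_s|v(s)|$, and operator norms are taken on $Z$. The unit ball of $Z$ is the convex hull of the vectors $\delta_s-\delta_{s'}$.

For a pair $(a,y)$, let $(M_{a,y}v)(s')=\sum_s v(s)\mathcal P(s'\mid s,a)\Phi(y\mid s')$. For a word $w$, let $M_w$ apply these maps in order, and put

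$$\sigma_w(v)=\sum_s(M_wv)(s),\qquad K_w\pi=\frac{M_w\pi}{\sigma_w(\pi)}.$$

Thus $\sigma_{a,y}(\pi)$ is the probability of observing $y$ after action $a$ from belief $\pi$. The belief after history $H$ is $\pi(H)=K_H\pi_0$. Throughout, $\rho\in(0,1)$ and $\lambda=1-\rho$.

**Assumption 1 (Uniform filter stability [1]).** For all $a$, $y$ and all $\pi,\pi'\in\Sigma$,

$$\|K_{a,y}\pi-K_{a,y}\pi'\|\le\lambda\|\pi-\pi'\|.$$

The assumption applies $K_{a,y}$ to every prior, so we read it as including $\sigma_{a,y}(\pi)>0$. The examples in Theorems 3 and 4 meet this requirement.

### 3.2 The Superstate MDP

Fix $l\ge1$. The superstate $\mathcal G(H)$ consists of the last $l$ pairs of $H$, or of all of $H$ if it is shorter. In superstate $B$, action $a$ earns $\sum_s\pi(B)(s)\,r(s,a)$. An observation $y$ is drawn with probability $\sigma_{a,y}(\pi(B))$, and the next superstate is $\mathcal G(B,a,y)$.

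Let $\tilde V$ be the optimal value function of this MDP, and let $\tilde\mu$ be a deterministic stationary optimal policy. Assumption 1 gives

$$\|\pi(H)-\pi(\mathcal G(H))\|\le\lambda^l. \tag{1}$$

### 3.3 The Known Guarantee

**Theorem 1 ([1, Theorem 2]).** *Under Assumption 1, every history $H$ satisfies*

$$|V^*(H)-\tilde V(\mathcal G(H))|\le\frac{2\lambda^l}{1-\gamma}+\frac{2\gamma\lambda^l}{(1-\gamma)(1-\gamma+\gamma\lambda^l)}.$$

The right side has order $\frac1{1-\gamma}\min\{1,\frac{\lambda^l}{1-\gamma}\}$. The proof in [1] uses Assumption 1 only through (1). Appendix B shows that no argument based on (1) alone can improve the bound by more than a factor of two.

## 4 Theoretical Results

We first extract more information from Assumption 1, then improve Theorem 1, and then show that the improvement is the best possible. All proofs are in Appendix A.

### 4.1 What does uniform contraction force?

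The derivative of $K_w$ at $\pi$ is the linear map of $Z$ given by

$$D_w^\pi v=\frac{M_wv-\sigma_w(v)K_w\pi}{\sigma_w(\pi)}.$$

Our first lemma controls finite changes of the prior through this derivative.

**Lemma 1.** *Suppose Assumption 1 holds. Let $w$ have length $j$, let $\pi,\pi'\in\Sigma$, and put $v=\pi'-\pi$. Then $\|D_w^\pi\|\le\lambda^j$, and*

$$\|K_w\pi'-K_w\pi\|\le\lambda^j\,\frac{\sigma_w(\pi)}{\sigma_w(\pi')}\,\|v\|, \tag{2}$$

$$\|K_w\pi'-K_w\pi\|^2\le\lambda^j\,\|v\|\,\|D_w^\pi v\|. \tag{3}$$

We measure how strongly the observation after action $a$ depends on the hidden state by

$$c(a)=1-\sum_y\min_s\sigma_{a,y}(\delta_s)\in[0,1].$$

Assumption 1 must hold even at the prior that makes the observation least likely, where Bayes' rule divides by the smallest number. When $c(a)>0$, this leaves slack at the agent's actual belief. The next lemma shows that the slack is proportional to $c(a)$.

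**Lemma 2.** *Suppose Assumption 1 holds. Fix $a$ and $\pi$, and write $p_y=\sigma_{a,y}(\pi)$, $u_y=\min_s\sigma_{a,y}(\delta_s)$ and $D_y=D^\pi_{a,y}$.*

*(a) For all $v\in Z$, $\ \frac12\sum_y|\sigma_{a,y}(v)|\le c(a)\|v\|$.*

*(b) For all $v\in Z$, $\ \sum_yp_y\|D_yv\|\le\lambda\big(1-\frac{c(a)}{13}\big)\|v\|$.*

*(c) There are linear maps $Q_y,R_y$ of $Z$ with $D_y=Q_y+R_y$, such that $\|Q_y\|\le\lambda u_y/p_y$, each $R_y$ has rank at most one, and $\sum_yp_y\|R_y\|\le\lambda|\mathcal Y|\,c(a)$.*

By (a), a wrong belief causes a wrong prediction only to the extent $c(a)$. By (b), the same step shrinks the errors of all overlapping windows to a comparable extent. Define the prediction error

$$e(H,a)=\frac12\sum_y\big|\sigma_{a,y}(\pi(H))-\sigma_{a,y}(\pi(\mathcal G(H)))\big|,$$

and let $\Lambda=\ln(8\min\{|\mathcal Y|,l\})$.

**Lemma 3.** *Under Assumption 1, for every policy run in the POMDP and every time $t$,*

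$$\mathbb E\Big[\sum_{j=0}^{l}e(H_{t+j},a_{t+j})\,\Big|\,H_t\Big]\le36\,\Lambda\,\lambda^l.$$

Applying (1) to each term separately would give $(l+1)\lambda^l$.

### 4.2 How large can the approximation error be?

Define

$$\xi_l=\frac1{1-\gamma}\min\Big\{1,\frac{\lambda^l}{1-\gamma^{l+1}}\Big\}.$$

**Theorem 2.** *Under Assumption 1, every history $H$ satisfies*

$$|V^*(H)-\tilde V(\mathcal G(H))|\le73\,\Lambda\,\xi_l,\qquad V^*(H)-V^{\tilde\mu}(H)\le146\,\Lambda\,\xi_l.$$

*For $H=H_0$, both bounds hold with an additional factor $\gamma^{l+1}$.*

The quantity $1/(1-\gamma^{l+1})$ is within a factor of two of $1+\frac1{(l+1)(1-\gamma)}$. For a fixed observation alphabet, the error is therefore

$$O\Big(\frac{(1-\rho)^l}{1-\gamma}+\frac{(1-\rho)^l}{l\,(1-\gamma)^2}\Big).$$

In the range $\lambda^l\le1-\gamma$, where Theorem 1 is informative, this gains a factor of order $\min\{l,1/(1-\gamma)\}$. We have not optimized the constants, and Theorem 1 is numerically smaller for short windows.

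### 4.3 Can any window policy do better?

A *window policy* chooses $a_t$ as a function of $t$, of $\mathcal G(H_t)$, and of a random seed that is independent of the environment. It may be designed with full knowledge of the POMDP.

**Theorem 3.** *For all $\gamma,\rho\in(0,1)$ and $l\ge1$, each of the following holds for some POMDP that satisfies Assumption 1 and has three actions, four observations and $2l+4$ hidden states.*

*(a) Some history $H$ has $\tilde V(\mathcal G(H))-V^*(H)\ge\xi_l$.*

*(b) Every window policy $\mu$ has $V^*(H_0)-V^\mu(H_0)\ge\gamma^{l+1}\xi_l/12$.*

In the example, the agent occasionally receives one of two keys and sees which one it is. After exactly $l$ steps of waiting, the key may open a door to a lasting reward. By then its type has left the window. The uninformative waiting steps preserve Assumption 1, and they limit the agent to one attempt every $l+1$ steps, as Lemma 3 predicts.

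Theorems 2 and 3 show that solving the Superstate MDP is a worst-case optimal use of a window, up to a factor $O(\Lambda)$. They also show that Assumption 1 gives no guarantee that is uniform in the horizon. For any fixed $l$ and $\rho$, the lower bound in (b), multiplied by $1-\gamma$, tends to $1/12$ as $\gamma\to1$.

### 4.4 Can a richer policy class do better?

We now let policies use the whole history and restrict only the size of the class.

**Definition 1.** A class $\Pi$ of policies has *dimension* at most $N$ if, for all actions $a\ne a'$, the sets $\{H:\mu(a\mid H)>\mu(a'\mid H)\}$, $\mu\in\Pi$, form a family of VC dimension at most $N$.

Softmax policies on $N$ fixed linear features, such as those produced by the algorithm of [1], have dimension at most $N$. So does any class of at most $2^N$ policies, including recurrent networks and Transformers whose parameters occupy $N$ bits.

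Fix $\mathcal A,\mathcal Y,\gamma,\rho$, and let $\mathcal M$ range over all finite POMDPs that satisfy Assumption 1 with these parameters. Define

$$\mathcal E_0(N)=\inf_{\dim\Pi\le N}\ \sup_{\mathcal M}\ \inf_{\mu\in\Pi}\ \big[V^*(H_0)-V^\mu(H_0)\big].$$

The class is chosen before the POMDP, and the policy after it. Define $\mathcal E_\infty(N)$ in the same way, with the loss $\sup_H[V^*(H)-V^\mu(H)]$.

**Theorem 4.** *Let $|\mathcal A|,|\mathcal Y|\ge2$, and put*

$$\kappa=\frac{\log(1/(1-\rho))}{\log(|\mathcal A||\mathcal Y|)},\qquad\kappa_\gamma=\frac{\log(1/\gamma)}{\log|\mathcal Y|}.$$

*As $N\to\infty$, with constants depending only on $|\mathcal A|,|\mathcal Y|,\gamma,\rho$,*

$$\mathcal E_\infty(N)=\Theta(N^{-\kappa}),\qquad\mathcal E_0(N)=\Theta(N^{-\kappa-\kappa_\gamma}).$$

The main point is the lower bound on $\mathcal E_0$. A deterministic policy's actions are functions of its observations, so one might hope to remove $|\mathcal A|$ from $\kappa$. We rule this out with rewards that make the agent encode older observations in its recent actions. The optimal policy then reaches a constant fraction of all superstates, about as early as the branching of the observations permits.

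A table of $N$ superstates gives loss $O((\gamma\lambda)^l)$ from $H_0$, and Theorem 3(b) attains this order. The corresponding exponent is $\kappa+\log(1/\gamma)/\log(|\mathcal A||\mathcal Y|)$, so fixed windows are polynomially suboptimal under this criterion. The optimal rate is reached by following a short decision tree and then switching to the Superstate policy.

## 5 Conclusion

Under uniform filter stability, the approximation bound of [1] improves by a factor of order $\min\{l,1/(1-\gamma)\}$, and no window policy improves it further. Richer policy classes raise the size exponent by exactly $\kappa_\gamma$ from the initial history, a gain that vanishes as $\gamma\to1$.

The factor $\Lambda$ is the remaining gap. It is bounded for a fixed observation alphabet, and we do not know whether it is needed when both $|\mathcal Y|$ and $l$ grow. Our upper bound uses contraction at all priors, as assumed in [1], and we do not claim it under weaker notions of stability. The lower bounds apply to those notions as well.

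## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

The map $K_w$ is a composition of $j$ maps that are $\lambda$-Lipschitz on $\Sigma$. Hence $\|D_w^\pi\|\le\lambda^j$ in the relative interior of $\Sigma$, and on all of $\Sigma$ by continuity.

Since $M_wv=\sigma_w(\pi')K_w\pi'-\sigma_w(\pi)K_w\pi$, the formula for the derivative gives

$$K_w\pi'-K_w\pi=\frac{\sigma_w(\pi)}{\sigma_w(\pi')}D_w^\pi v=\frac{\sigma_w(\pi')}{\sigma_w(\pi)}D_w^{\pi'}v.$$

The first equality proves (2). Multiplying the norms of the last two expressions gives

$$\|K_w\pi'-K_w\pi\|^2=\|D_w^\pi v\|\,\|D_w^{\pi'}v\|,$$

which proves (3). ∎

### A.2 Proof of Lemma 2

We drop $a$ from the notation and write $c=c(a)$. For each $s$, the numbers $\sigma_y(\delta_s)-u_y$ are nonnegative and sum to $c$ over $y$. The left sides of (a) and (b) are convex and positively homogeneous in $v$, so for these parts it suffices to take $v=\delta_{s'}-\delta_s$.

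**Part (a).** Sum over $y$ the inequality

$$|\sigma_y(v)|\le(\sigma_y(\delta_s)-u_y)+(\sigma_y(\delta_{s'})-u_y).$$

**Part (c).** Let $\nu_y$ be a vertex of $\Sigma$ with $\sigma_y(\nu_y)=u_y$. Then $D_y=Q_y+R_y$, where

$$Q_y=\frac{u_y}{p_y}D_y^{\nu_y},\qquad R_yv=\frac{\sigma_y(v)}{p_y}\,(K_y\nu_y-K_y\pi).$$

Lemma 1 gives $\|Q_y\|\le\lambda u_y/p_y$ and $\|K_y\nu_y-K_y\pi\|\le\lambda u_y/p_y$. Therefore

$$p_y\|R_yv\|\le\lambda\,|\sigma_y(v)|\,\frac{u_y}{p_y}. \tag{4}$$

Every $\sigma_y(\delta_s)$ lies in $[u_y,u_y+c]$, so $|\sigma_y(v)|\le c\|v\|$ on $Z$. Since $u_y\le p_y$, we get $p_y\|R_y\|\le\lambda c$. Summing over $y$ proves (c).

**Part (b).** Fix $y$ and suppress it. Let $f$ be the smaller of $\sigma(\delta_s)$ and $\sigma(\delta_{s'})$, and let $f+g$ be the larger. Put $n=p\|Dv\|/\lambda$. This number is unchanged if $s$ and $s'$ are swapped, so assume $f=\sigma(\delta_s)$. We have three bounds:

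$$n\le p,\qquad n\le u+\frac{gu}{p},\qquad n\le f+\frac{g(p-f)}{f+g}. \tag{5}$$

The first follows from $\|D\|\le\lambda$. The second follows from the bound on $Q$ and from (4). For the third, write

$$pDv=f\,(K\delta_{s'}-K\delta_s)+g\,(K\delta_{s'}-K\pi).$$

By (2), the two differences have norms at most $\lambda f/(f+g)$ and $\lambda p/(f+g)$. Hence $n\le(f^2+gp)/(f+g)$, which is the third bound.

We claim that

$$n\le\frac{f+p}2+\frac g6. \tag{6}$$

If $n\le f$, this follows from $n\le p$. Otherwise (5) implies $d:=p-f>0$ and $g>0$. Since $u\le f$, the second and third bounds give

$$\frac g{n-f}\ge1+\frac df,\qquad\frac g{n-f}\ge\frac fd+\frac gd.$$

Add these and use $d/f+f/d\ge2$ to obtain $2g/(n-f)\ge3+g/d$. Thus

$$n-f\le\frac{2gd}{3d+g}\le\frac{3d+g}6,$$

where the last step uses $(3d+g)^2\ge12dg$. This is (6).

Now restore the index $y$ and put $b=\frac12\sum_yg_y$, so that $\sum_yf_y=1-b$. Summing (6), and separately summing $n_y\le u_y+g_y$, gives

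$$\sum_yn_y\le1-\frac b6,\qquad\sum_yn_y\le1-c+2b.$$

The average of these with weights $12/13$ and $1/13$ is $\sum_yn_y\le1-c/13$. ∎

### A.3 Proof of Lemma 3

Condition on $H_t$. Let $\mathcal F_j$ be generated by $H_{t+j}$ and $a_{t+j}$, and put $c_j=c(a_{t+j})$. Define

$$T_j=\lambda^{-1}D^{\pi(H_{t+j})}_{a_{t+j},\,y_{t+j+1}},\qquad J_j=T_{j-1}\cdots T_0,\qquad J_0=I.$$

Let $w_j$ be the word of $j$ pairs that follows $H_t$. By the chain rule, $D_{w_j}^{\pi(H_t)}=\lambda^jJ_j$, and so $\|J_j\|\le1$.

**Step 1: Reduction to the derivative.** For $0\le j\le l$, let $B_j$ consist of the last $\min\{t,l-j\}$ pairs of $H_t$. Then $\mathcal G(H_{t+j})$ is $B_j$ followed by $w_j$. The vector $v_j=\pi(B_j)-\pi(H_t)$ is determined by $H_t$, and Assumption 1 gives $\|v_j\|\le\lambda^{l-j}$.

Let $\hat v_j=v_j/\|v_j\|$, with $\hat v_j=0$ if $v_j=0$, and let $X_j=\|J_j\hat v_j\|\in[0,1]$. By (3),

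$$\|\pi(\mathcal G(H_{t+j}))-\pi(H_{t+j})\|^2\le\lambda^{2j}\|v_j\|^2X_j\le\lambda^{2l}X_j.$$

Lemma 2(a) then yields

$$e(H_{t+j},a_{t+j})\le\lambda^l\,c_j\sqrt{X_j}. \tag{7}$$

**Step 2: One potential for all windows.** We construct an adapted process $\Psi_j$ such that, for $0\le j\le l$,

$$\Psi_j\ge X_j,\qquad\mathbb E[\Psi_{j+1}\mid\mathcal F_j]\le\Big(1-\frac{c_j}{13}\Big)\Psi_j,\qquad\Psi_0\le2\min\{|\mathcal Y|,l\}. \tag{8}$$

If $l\le|\mathcal Y|$, take $\Psi_j=\sum_{i=0}^l\|J_j\hat v_i\|$. Then $\Psi_0\le l+1\le2l$, and Lemma 2(b) applies to each summand.

If $l>|\mathcal Y|$, write $T_j=Q_j+R_j$, using the decomposition of Lemma 2(c) divided by $\lambda$. Let $m_j$ be the product of the realized ratios $u_y/p_y$ over steps $0,\dots,j-1$, with $m_0=1$. Then

$$\|Q_{j-1}\cdots Q_0\|\le m_j,\qquad\mathbb E[m_{j+1}\mid\mathcal F_j]=(1-c_j)m_j.$$

Expanding $J_j$ according to the first step at which $R$ is used gives

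$$J_j=Q_{j-1}\cdots Q_0+\sum_{i<j}T_{j-1}\cdots T_{i+1}R_i\,Q_{i-1}\cdots Q_0.$$

Hence $X_j\le\|J_j\|\le m_j+W_j$, where

$$W_j=\sum_{i<j}m_i\|T_{j-1}\cdots T_{i+1}R_i\|.$$

Each operator in $W_j$ is $\mathcal F_j$-measurable and has the form $v\mapsto\varphi(v)z$ with $z\in Z$. Its norm is $\|\varphi\|\|z\|$, and composing it with $T_j$ replaces $z$ by $T_jz$. Apply Lemma 2(b) to these terms, and Lemma 2(c) to the new term $m_j\|R_j\|$. This gives

$$\mathbb E[W_{j+1}\mid\mathcal F_j]\le\Big(1-\frac{c_j}{13}\Big)W_j+|\mathcal Y|\,c_jm_j.$$

Take $\Psi_j=W_j+2|\mathcal Y|m_j$. Then $\Psi_0=2|\mathcal Y|$, and

$$\mathbb E[\Psi_{j+1}\mid\mathcal F_j]\le\Big(1-\frac{c_j}{13}\Big)W_j+\Big(1-\frac{c_j}2\Big)2|\mathcal Y|m_j.$$

So (8) holds in this case too.

**Step 3: Summation.** Let $\beta=1/\Lambda<1/2$. Since $X_j\le1$, we have $\sqrt{X_j}\le X_j^\beta\le\Psi_j^\beta$. By Jensen's inequality, (8), and $(1-x)^\beta\le1-\beta x$,

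$$\mathbb E[\Psi_{j+1}^\beta\mid\mathcal F_j]\le\Psi_j^\beta-\frac{\beta}{13}\,c_j\Psi_j^\beta.$$

Take expectations and sum over $j$. Since $\Psi_0\le e^\Lambda$,

$$\mathbb E\sum_{j=0}^lc_j\Psi_j^\beta\le13\Lambda\Psi_0^\beta\le13e\,\Lambda\le36\Lambda.$$

Together with (7), this proves the lemma. ∎

### A.4 Proof of Theorem 2

For any policy $\mu$, let $\tilde V^\mu(H)$ be its value from $H$ when rewards and observations are generated by the Superstate MDP. Then

$$\sup_\mu\tilde V^\mu(H)=\tilde V^{\tilde\mu}(H)=\tilde V(\mathcal G(H)).$$

Let $\Delta(H)=|V^\mu(H)-\tilde V^\mu(H)|$. By (1), the expected one-step rewards of the two models differ by at most $2\lambda^l$. Also $|\tilde V^\mu|\le1/(1-\gamma)$. Subtracting the two Bellman equations gives

$$\Delta(H_t)\le2\lambda^l+\mathbb E\Big[\frac{2\gamma}{1-\gamma}\,e(H_t,a_t)+\gamma\Delta(H_{t+1})\,\Big|\,H_t\Big],$$

where the expectation is under $\mu$ in the POMDP. Iterate this inequality, split time into blocks of $l+1$ steps, and apply Lemma 3 to each block. Since $\Lambda>2$,

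$$\Delta(H)\le\frac{2\lambda^l}{1-\gamma}+\frac{2\gamma}{1-\gamma}\cdot\frac{36\Lambda\lambda^l}{1-\gamma^{l+1}}\le\frac{73\Lambda\lambda^l}{(1-\gamma)(1-\gamma^{l+1})}.$$

We also have $\Delta\le2/(1-\gamma)$, so $\Delta(H)\le73\Lambda\xi_l$ for every $\mu$ and $H$.

Taking suprema of the two values over $\mu$ gives the first bound. Combining it with the case $\mu=\tilde\mu$ gives the second.

Finally, $\mathcal G(H_t)=H_t$ for $t\le l$, so the two models agree on steps $0,\dots,l$. Hence $\Delta(H_0)\le\gamma^{l+1}\sup_H\Delta(H)$, which gives the last claim. ∎

### A.5 Proof of Theorem 3

**The model.** The parameters are $\epsilon\in(0,\lambda^l]$ and $q\in[0,1]$. The states are $\mathsf{idle}$, $\mathsf{goal}$, and the keys $(b,j)$ with $b\in\{0,1\}$ and $0\le j\le l$. State $(b,0)$ emits $b$, state $\mathsf{goal}$ emits $\star$, and all other states emit $\perp$. There are three actions.

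- Action $\mathsf{wait}$ moves $(b,j)$ with $j<l$ to $(b,j+1)$ with probability $\epsilon^{1/l}$, and to $\mathsf{idle}$ otherwise. It moves every other state to $\mathsf{idle}$. Its reward is $-1$.
- Action $\mathsf{open}_b$, for $b\in\{0,1\}$, moves $(b,l)$ and $\mathsf{goal}$ to $\mathsf{goal}$, with reward $+1$. From every other state it has reward $-1$, and it leads to $(0,0)$, $(1,0)$ and $\mathsf{idle}$ with probabilities $q/2$, $q/2$ and $1-q$.

To make all likelihoods positive, we override each transition with probability $\eta>0$ by a uniform jump to one of $\mathsf{idle},\mathsf{goal},(0,0),(1,0)$.

**Assumption 1 holds.** For every pair other than $(\mathsf{wait},\perp)$, the action and observation determine the new state, so $K_{a,y}$ is constant. For $(\mathsf{wait},\perp)$, the likelihood is $1-3\eta/4$ from every state. The filter is then a Markov kernel that sends mass at least $1-\epsilon^{1/l}\ge\rho$ to $\mathsf{idle}$ from every state. Such a kernel is $\lambda$-Lipschitz.

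**Removing the perturbation.** By coupling, the override changes the value of any policy from a given belief by at most $2\eta/(1-\gamma)^2$. The constant filters do not depend on $\eta$, and the remaining filter converges as $\eta\to0$. The rewards, transitions and values of the Superstate MDP therefore converge as well. It suffices to prove (a) and (b) with a positive margin in the limiting models.

Let $\tau$ be the first time at which the reward is $+1$. A policy has value at most

$$\frac{-1+2\,\mathbb E\gamma^\tau}{1-\gamma}, \tag{9}$$

with equality if it keeps opening after it sees $\star$.

**Part (a).** Take $q=0$, $\epsilon=\lambda^l$ and $\pi_0=\delta_{(0,0)}$. Let $B_\perp$ consist of $l$ copies of $(\mathsf{wait},\perp)$. Let $H$ be $(\mathsf{open}_0,\perp)$ followed by $B_\perp$. The true state after $H$ is $\mathsf{idle}$, and no key appears again. So $V^*(H)=-1/(1-\gamma)$.

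However, $\pi(B_\perp)$ puts mass $\epsilon$ on $(0,l)$. In the Superstate MDP, the action $\mathsf{open}_0$ thus succeeds at $B_\perp$ with probability $\epsilon$. After a failure, $l$ waiting steps return to $B_\perp$. Repeating until success gives

$$\tilde V(B_\perp)-V^*(H)\ge\frac2{1-\gamma}\cdot\frac{\epsilon}{1-\gamma^{l+1}+\epsilon\gamma^{l+1}}>\xi_l.$$

The last step holds because the denominator of the second fraction is less than $2\max\{1-\gamma^{l+1},\epsilon\}$.

**Part (b).** Take $\pi_0=\delta_{\mathsf{idle}}$, and set

$$\epsilon=\min\{\lambda^l,1-\gamma^{l+1}\},\qquad q=\frac{1-\gamma}{4(1-\gamma^{l+1})},\qquad z=\frac{q\epsilon\gamma^{l+1}}{1-\gamma}.$$

Then $z=(1-\gamma)\gamma^{l+1}\xi_l/4\le1/4$.

Consider the policy that opens until it sees a bit $b$, waits $l$ steps, plays $\mathsf{open}_b$, and continues in the same way. If the key has been lost, this last action is played from $\mathsf{idle}$ and starts a new attempt. Hence $U=\mathbb E\gamma^\tau$ satisfies

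$$U=(1-q)\gamma U+q\gamma^{l+1}\big(\epsilon+(1-\epsilon)U\big).$$

Solving gives

$$U=\frac{z}{1+\frac{q\gamma(1-\gamma^l)}{1-\gamma}+z}>\frac{2z}3.$$

Now take a window policy and condition on its seed. The event $\tau=t$ requires $t\ge l+1$ and $\mathcal G(H_t)=B_\perp$. The action prescribed for $B_\perp$ at time $t$ is fixed in advance.

If that action is $\mathsf{wait}$, then $\tau\ne t$. If it is $\mathsf{open}_b$, then $\tau=t$ requires the key $(b,0)$ to be drawn at time $t-l$ and to survive $l$ steps. This has probability at most $q\epsilon/2$. Therefore

$$\mathbb E\gamma^\tau\le\sum_{t\ge l+1}\gamma^t\,\frac{q\epsilon}2=\frac z2.$$

By (9), every window policy loses at least

$$\frac{2(U-z/2)}{1-\gamma}>\frac{z}{3(1-\gamma)}=\frac{\gamma^{l+1}\xi_l}{12}.\qquad∎$$

### A.6 Proof of Theorem 4

Write $A=|\mathcal A|$ and $Y=|\mathcal Y|$, and label two of the actions $0$ and $1$. Note that $\lambda^l=((AY)^l)^{-\kappa}$ and $\gamma^n=(Y^n)^{-\kappa_\gamma}$.

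**Upper bounds.** Choose the largest $n$ and $l$ for which $Y^n$ and $(AY)^l$ are at most $N/(3\log_2A)$. There are fewer than $2(AY)^l$ superstates, so there are at most $2^N$ deterministic stationary Superstate policies. Theorem 2 gives $\mathcal E_\infty(N)=O(\lambda^l)=O(N^{-\kappa})$.

For $\mathcal E_0$, consider policies that use a table indexed by $(y_1,\dots,y_t)$ at times $t<n$, and a table indexed by superstates afterwards. There are at most $A^{Y^n+2(AY)^l}\le2^N$ of them. From $H_0$, the actions of a deterministic optimal policy are functions of the observations. One member of the class therefore acts optimally for $n$ steps and then follows $\tilde\mu$. By Theorem 2, its loss is

$$\gamma^n\,\mathbb E\big[V^*(H_n)-V^{\tilde\mu}(H_n)\big]=O(\gamma^n\lambda^l)=O(N^{-\kappa-\kappa_\gamma}).$$

**A POMDP for each table.** Let $F$ be any map from superstates to actions. The hidden state consists of the current observation and a register of $l$ cells, which is initially blank.

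After action $a$, the next observation $y$ is drawn uniformly and independently. With probability $\lambda$, the pair $(a,y)$ is shifted into the register and the oldest cell is dropped. With probability $\rho$, all cells are overwritten by an erasure symbol.

If the register contains no erasure, its nonblank cells spell $\mathcal G(H_t)$. The reward is $1$ if there is no erasure and the action is $F(\mathcal G(H_t))$. It is $0$ otherwise.

Every likelihood equals $1/Y$. Each $K_{a,y}$ is thus a Markov kernel that sends mass $\rho$ to one common state, so Assumption 1 holds. At time $t$ the register is free of erasures with probability $\lambda^{\min\{t,l\}}$, independently of the history.

Call an action $a_t\ne F(\mathcal G(H_t))$ a *mistake*. The policy that makes no mistakes is optimal, and a mistake costs at least $\lambda^l$ in expected reward at that step. Hence, for every $H$ and $n$,

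$$V^*(H)-V^\mu(H)\ge\lambda^l\big(1-\mu(F(\mathcal G(H))\mid H)\big), \tag{10}$$

$$V^*(H_0)-V^\mu(H_0)\ge\gamma^n\lambda^l\,\mathbb P(\text{a mistake at some time }t\le n). \tag{11}$$

Fix a class $\Pi$ of dimension at most $N$. For $\mu\in\Pi$, let $\chi_\mu(H)=1$ if $\mu(1\mid H)>\mu(0\mid H)$, and $\chi_\mu(H)=0$ otherwise. If $b\in\{0,1\}$ differs from $\chi_\mu(H)$, then $\mu(b\mid H)\le1/2$.

**Lower bound on $\mathcal E_\infty$.** Take the smallest $l$ with $(AY)^l>N$. The histories of length $l$ are not shattered, so some binary labeling $F$ of them differs from every $\chi_\mu$. Extend $F$ arbitrarily to shorter superstates. By (10), $\mathcal E_\infty(N)\ge\lambda^l/2=\Omega(N^{-\kappa})$.

**Lower bound on $\mathcal E_0$.** Take the smallest $n$ with $Y^n\ge80N$, and then the smallest $l$ with $(AY)^l\ge8Y^n$. Both $Y^n$ and $(AY)^l$ are $\Theta(N)$.

*Step 1: A policy tree with distinct superstates.* Assign an independent uniform action $\alpha(x)$ to each observation string $x$ of length at most $n$. Let $H(x)$ be the history obtained by following $\alpha$ and observing $x$. Call $x$ *repeated* if $\mathcal G(H(x'))=\mathcal G(H(x))$ for some $x'\ne x$ with $|x'|\le|x|$.

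A string shorter than $l$ is never repeated. Suppose $|x|=t\ge l$. A witness $x'$ has length $t'\in[l,t]$ and the same last $l$ observations as $x$, so there are fewer than $2Y^{t-l}$ candidates. Each candidate must also satisfy

$$\alpha(x_{1:t-l+i})=\alpha(x'_{1:t'-l+i}),\qquad i=0,\dots,l-1.$$

In equation $i$, the string on the left differs from the string on the right, because $x'\ne x$ and their last $l$ observations agree. It is also longer than every string in the earlier equations. The equations therefore hold together with probability $A^{-l}$.

Thus $x$ is repeated with probability at most $2Y^t/(AY)^l$. A string of length $n$ has a repeated prefix, itself included, with probability at most $4Y^n/(AY)^l\le1/2$.

Fix $\alpha$ so that the set $L$ of length-$n$ strings with no repeated prefix has size $m\ge Y^n/2\ge40N$. Distinct prefixes of strings in $L$ have distinct superstates, since otherwise one of them would be repeated.

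*Step 2: Labels that the class cannot fit.* By Sauer's lemma [16], a family of VC dimension at most $N$ induces at most $(em/N)^N$ patterns on $m\ge N$ points. Since $m\ge40N$, the vectors $(\chi_\mu(H(x)))_{x\in L}$ take fewer than $e^{m/8}$ values.

By Hoeffding's inequality, a uniform $\theta\in\{0,1\}^L$ lies within Hamming distance $m/4$ of a given vector with probability at most $e^{-m/8}$. So some $\theta$ is at distance more than $m/4$ from all of these vectors.

*Step 3: The loss.* Set $F(\mathcal G(H(x)))=\theta_x$ for $x\in L$. Set $F(\mathcal G(H(x)))=\alpha(x)$ for proper prefixes $x$ of strings in $L$, and set $F=0$ elsewhere. This is consistent by Step 1.

Fix $\mu\in\Pi$ and $x\in L$ with $\chi_\mu(H(x))\ne\theta_x$. The first $n$ observations equal $x$ with probability $Y^{-n}$. Given this event, avoiding all mistakes requires reaching $H(x)$ and playing $\theta_x$ there, which has probability at most $1/2$. There are more than $m/4$ such strings $x$, so (11) gives

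$$V^*(H_0)-V^\mu(H_0)\ge\gamma^n\lambda^l\cdot\frac{m}{8Y^n}\ge\frac{\gamma^n\lambda^l}{16}=\Omega(N^{-\kappa-\kappa_\gamma}).\qquad∎$$

## Appendix B: Closeness of Beliefs Is Not Enough

Consider a model with one action and states $0,\dots,l,\mathsf{idle},\mathsf{goal}$, started in state $0$. A state $j<l$ moves to $j+1$ with probability $\lambda$, and to $\mathsf{idle}$ otherwise. State $l$ moves to $\mathsf{goal}$, and both $\mathsf{idle}$ and $\mathsf{goal}$ are absorbing. The reward is $+1$ in states $l$ and $\mathsf{goal}$, and $-1$ elsewhere.

State $\mathsf{goal}$ emits $\star$, and all other states emit $\perp$. A window ending in $\star$ is assigned the belief $\delta_{\mathsf{goal}}$.

After $l$ observations $\perp$, the belief is $\lambda^l\delta_l+(1-\lambda^l)\delta_{\mathsf{idle}}$. After more than $l$ of them, it is $\delta_{\mathsf{idle}}$. Thus (1) holds for every possible history.

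Let $H$ consist of $l+1$ observations $\perp$. From $H$, the true process never reaches the goal, while the Superstate MDP reaches it with probability $\lambda^l$ at every step. Hence

$$\tilde V(\mathcal G(H))-V^*(H)=\frac{2\lambda^l}{(1-\gamma)(1-\gamma+\gamma\lambda^l)}.$$

This is the bound of Theorem 1 divided by $1+\gamma\lambda^l<2$. The improvement in Theorem 2 therefore requires more of Assumption 1 than its consequence (1).
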